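# Distance-based classification for a family of Gaussian functional models: the blind spot of the supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Gaussian populations with triangular covariance functions, we determine how well a curve can be classified when it is seen only through its supremum distances to $n$ training curves. If the processes start at a fixed point, these distances reveal the curve with polynomial accuracy, except on an initial interval of length asymptotic to $2\gamma/\log^2 n$, which they miss altogether. Here $\gamma$ is the constant of randomly centered Brownian small balls. In consequence the least excess risk of any such classifier, even one that knows both populations, is typically asymptotic to $C/\log^6 n$, or to $C/\log^8 n$ for centered processes. We identify $C$ and give a rule that attains it. If the starting point is random, a polynomial rate is possible. A rule that uses only the labels and the matrix of distances achieves both a polynomial rate in the random case and the optimal logarithmic orders in the fixed case.

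## 1 Introduction

*The problem. Notation*

Let $X$ be a random element of $C[0,1]$ with label $Y\in\{0,1\}$, and let $\mathcal X_n=\{(X_i,Y_i),\,1\le i\le n\}$ consist of independent copies of $(X,Y)$. We write $P_X$ for the law of $X$, $\mu_i$ for its law given $Y=i$, and $p_i=\mathbb P\{Y=i\}>0$. The error of a classifier $g_n$ is $L(g_n)=\mathbb P\{g_n(X)\ne Y\mid\mathcal X_n\}$, and $L^*$ is the Bayes error. The supremum norm is $\|\cdot\|$, and $\|x\|_I=\sup_{t\in I}|x(t)|$.

We call $g_n$ a *distance rule* if, for some measurable $\Psi_n$,
$$g_n(x)=\Psi_n\big(\mathcal X_n;\ \|x-X_1\|,\dots,\|x-X_n\|\big).\tag{1}$$
We call it a *matrix rule* if, moreover, $\mathcal X_n$ enters only through the labels and the distances $\|X_i-X_j\|$. Nearest neighbor and kernel rules in the supremum norm are matrix rules, also when they are weighted or tuned by cross-validation. So are support vector machines with a radial kernel in that norm, and the dissimilarity classifiers of Pękalska and Duin (2005).

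*Plug-in rules and distance rules. Earlier results*

Baíllo, Cuesta-Albertos and Cuevas (2010) studied Gaussian populations with covariances $u_i(\min(s,t))\,v_i(\max(s,t))$. They proved that the $k$-NN rule in the supremum norm is consistent. For a nonparametric plug-in rule they obtained the rate $O_P(n^{-1/6})$ when $u_i(0)>0$, and stated the rate $O_P(n^{-1/10})$ when $u_i(0)=0$. This raises the question of how far their consistency result could be improved by a better use of the same distances. Three lines of work bear on it.

(a) *Upper bounds.* Faster plug-in rates are now known for Brownian motions with drift (Gadat *et al.*, 2020) and for Ornstein-Uhlenbeck processes (Meng and Reiß, 2026). These rules use the values of the new curve. The general guarantees for distance rules rest on covering numbers or small ball probabilities (Kulkarni and Posner, 1995; von Luxburg and Bousquet, 2004; Biau *et al.*, 2010). For Brownian-type curves such arguments give logarithmic rates.

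(b) *Lower bounds.* Some logarithmic lower bounds concern a particular method, such as $k$-NN after projection (Gadat *et al.*, 2020) or kernel regression (Chowdhury and Chaudhuri, 2020). Others are minimax bounds over classes so large that every method is slow (Mas, 2012; Meister, 2016). We know of none that covers all the rules (1) for a fixed Gaussian model.

(c) *Recovery from distances.* In a Hilbert space, distances determine inner products. The supremum norm has no such formula. The law of the infinite distance matrix still determines a metric measure space (Gromov, 1999), but this gives no rate.

*Aim and organization of the paper*

We show that the answer depends on the distinction between $u_i(0)>0$ and $u_i(0)=0$. In the first case distance rules can converge at a polynomial rate. In the second they typically cannot, and we find their optimal rate and constant.

The model is described in Subsection 2.1. Subsection 2.2 identifies the part of a curve that distances reveal. Subsection 2.3 derives the lower bound and a rule attaining it, and Subsection 2.4 makes the rates explicit. Section 3 deals with matrix rules. The longer proofs are collected in an appendix.

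Throughout, $\lambda=\log n$. The letters $c,C$ denote positive constants that may depend on the model and on fixed parameters, while $A$ denotes absolute constants. An event holds *with high probability* (w.h.p.) if its probability is $1-O(n^{-c})$ for some $c>0$.

## 2 The optimal distance rule for a Gaussian family

### 2.1 The model and its Radon-Nikodym derivatives

We work with the family of Baíllo *et al.* (2010, Th. 2). The measure $\mu_i$ is Gaussian with mean $m_i$ and covariance $u_i(\min(s,t))\,v_i(\max(s,t))$, where $m_i,u_i,v_i\in C^2[0,1]$ and $v_i>0$. The function $w=u_i'v_i-u_iv_i'$ is positive and does not depend on $i$. Either $u_i(0)>0$ for both $i$ (*random start*), or $u_i(0)=m_i(0)=0$ for both $i$ (*fixed start*).

Changing time to $\int_0^tw/\int_0^1w$ and dividing the curves by $(\int_0^1w)^{1/2}$ preserves these assumptions, multiplies all distances by one constant and gives $w\equiv1$. **We assume $w\equiv1$ from now on.**

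Let $\mathbb W$ be the law of Brownian motion with initial value $0$ (fixed start) or $N(0,1)$ (random start). Given $Y=i$,
$$dX=\partial_yU_i(t,X)\,dt+dW,\qquad U_i(t,y)=m_i'(t)\,y+\frac{v_i'(t)}{2v_i(t)}\,(y-m_i(t))^2 .$$
The formulas of Girsanov and Itô give $p_i\,d\mu_i/d\mathbb W=e^{\Phi_i}$, where
$$\Phi_i(x)=a_i(x(0))+b_i(x(1))+\int_0^1\Big(\alpha_i(t)x(t)+\tfrac12\beta_i(t)x^2(t)\Big)dt .\tag{2}$$
Here $a_i,b_i$ are polynomials of degree at most two, and $\alpha_iy+\beta_iy^2/2$ is the part of $-\partial_tU_i-(\partial_yU_i)^2/2$ that depends on $y$. The functions $\alpha_i,\beta_i$ are continuous. Put $\alpha=\alpha_1-\alpha_0$, $\beta=\beta_1-\beta_0$ and $b=b_1-b_0$. The posterior log-odds are $\ell=\Phi_1-\Phi_0$, and the Bayes rule is $\mathbb I_{\{\ell>0\}}$.

Let $L^*(\delta)$ be the Bayes error when $X$ is observed only on $[\delta,1]$. The same computation on that interval gives the log-odds
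$$\ell_\delta(x)=a^\delta(x(\delta))+b(x(1))+\int_\delta^1\big(\alpha x+\tfrac12\beta x^2\big)dt,\tag{3}$$
where $a^\delta$ has degree at most two and coefficients $O(1/\delta)$. We set $\ell_0=\ell$.

We shall often use that, for all curves $z$ and Borel sets $B$,
$$\Big|\log\frac{dP_X}{d\mathbb W}(z)\Big|\le C(1+\|z\|^2),\qquad P_X(B)\le C\,\mathbb W(B)^c.\tag{4}$$
The first bound follows from (2). For the second, split $B$ according to whether $\|z\|^2$ exceeds a small multiple of $\log(1/\mathbb W(B))$, and use the Gaussian tail of $\|X\|$. Applied to level sets, it shows that $dP_X/d\mathbb W\in L^q(\mathbb W)$ for some $q>1$.

### 2.2 The part of a curve that distances reveal

For the fixed start, Dereich and Lifshits (2005, Th. 6.1, Remark 6.2 and inequality (3.7)) proved that there is a constant $\gamma\in[\pi^2/4,\pi^2]$ with the following property. For each $\xi>0$ there is $c>0$ such that, for small $r$,
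$$\mathbb W\Big\{x:\ \big|r^2\log\mathbb W\{Z:\|Z-x\|\le r\}+\gamma\big|>\xi\Big\}\le 2e^{-c/r^2}.\tag{5}$$
Define
$$\delta_n=\frac{2\gamma}{\log^2n},\qquad \hat x_n(t)=\max_{i\le n}\big(X_i(t)-\|X_i-x\|\big).$$
The second expression is the extension formula of McShane (1934) for the Lipschitz functional $x\mapsto x(t)$. It involves $x$ only through its distances to the sample, and $\hat x_n\le x$.

**Theorem 1.** *Let $0<\kappa<1$.*

**a)** *If the start is fixed, then w.h.p. $\|X-X_i\|=\|X-X_i\|_{[(1-\kappa)\delta_n,1]}$ for all $i\le n$.*

**b)** *If the start is fixed, there is $c>0$ such that w.h.p. $\|X-\hat X_n\|_{[(1+\kappa)\delta_n,1]}\le n^{-c}$. If the start is random, the same holds on all of $[0,1]$.*

The proof is in the appendix. The idea behind $\delta_n$ is as follows. For a distance $r$ to be attained at an early time $t$, a training curve must rise by $r$ in time $t$ and then stay within $r$ of $X$. This has probability roughly $\exp(-r^2/2t-\gamma/r^2)$. The maximum over $r$ is $\exp(-\sqrt{2\gamma/t})$, which equals $1/n$ at $t=\delta_n$.

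### 2.3 A lower bound and a rule that attains it

Let $F_1,\dots,F_d$, with $d\le2\sqrt n$, be real functions on $C[0,1]$ built from the first $\lfloor n/2\rfloor$ training curves. Consider the classifiers
$$\mathbb I\Big\{c_0+\sum_{j\le d}\big(c_jF_j(x)+c_j'F_j^2(x)\big)>0\Big\}.\tag{6}$$
The *rule fitted to these features* is one of the form (6) with fewest errors on the second half of the sample.

**Lemma 1.** *Let $\delta=0$, or let $\delta$ be of order $\lambda^{-2}$. Let $G$ be a finite $O(n^{-c})$-dense subset of $[\delta,1]$. Suppose there are indices $j(t)$ and numbers $k_t$, depending only on the first half of the sample, such that w.h.p.*
$$\max_{t\in G}|F_{j(t)}(X)+k_t-X(t)|\le n^{-c}.$$
*Then the fitted rule satisfies $\mathbb EL(g_n)\le L^*(\delta)+O(n^{-c'})$ for some $c'>0$.*

PROOF: Let $\tilde X(s)=F_{j(t)}(X)+k_t$, where $t$ is the point of $G$ nearest to $s$. By (3), $\ell_\delta(\tilde X)$ is a linear combination of $1$, the $F_j(X)$ and their squares. With high probability the $\frac13$-Hölder norm of $X$ is at most $\lambda$. Hence w.h.p. $|\ell_\delta(\tilde X)-\ell_\delta(X)|\le n^{-2c_1}$ for some $c_1>0$.

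By averaging, there is $s\in[0,n^{-c_1}]$ with $\mathbb P\{|\ell_\delta(X)-s|\le n^{-2c_1}\}\le2n^{-c_1}$. The rule $\mathbb I\{\ell_\delta(\tilde X)>s\}$ has the form (6). It agrees w.h.p. with $\mathbb I\{\ell_\delta(X)>s\}$, whose error is at most $L^*(\delta)+s$.

Finally, (6) has VC dimension at most $2d+1$. So the expected error of the fitted rule exceeds that of the best rule in the class by $O(\sqrt{d\log n/n})$ (Devroye *et al.*, 1996, Ch. 12). $\square$

Let $\hat g_n$ be the rule fitted to the features $\hat x_{\lfloor n/2\rfloor}(j/d)$, $1\le j\le d=\lceil\sqrt n\rceil$. It is a distance rule and needs no knowledge of the model. Let $L_n^D$ be the infimum of $\mathbb EL(g_n)$ over all distance rules, *including those that depend on $\mu_0$, $\mu_1$ and $p_0$*.

**Theorem 2.**

**a)** *If the start is fixed, then for every $\kappa\in(0,1)$ there is $c>0$ such that*
$$L^*\big((1-\kappa)\delta_n\big)-O(n^{-c})\ \le\ L_n^D\ \le\ \mathbb EL(\hat g_n)\ \le\ L^*\big((1+\kappa)\delta_n\big)+O(n^{-c}).$$

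**b)** *If the start is random, then $\mathbb EL(\hat g_n)-L^*=O(n^{-c})$ for some $c>0$.*

PROOF: Put $\delta=(1-\kappa)\delta_n$ and replace each $\|x-X_i\|$ in (1) by $\|x-X_i\|_{[\delta,1]}$. The new rule uses $x$ only on $[\delta,1]$, so its error is at least $L^*(\delta)$. By Theorem 1 a), it agrees with $g_n$ outside an event of probability $O(n^{-c})$ that does not depend on $\Psi_n$. This proves the lower bound. The upper bounds follow from Theorem 1 b) and Lemma 1, since $\delta_{\lfloor n/2\rfloor}\sim\delta_n$. $\square$

### 2.4 Explicit rates and constants

It remains to compute the cost of missing a short initial interval.

**Proposition 1.** *Assume that the start is fixed, that $\alpha$ and $\beta$ do not both vanish identically, and that the Bayes rule is not a.s. constant. Then $\ell(X)$ has a density $f$ which is continuous and positive at $0$. As $\delta\to0$,*

**a)** *$L^*(\delta)-L^*\sim f(0)\,\alpha(0)^2\,\delta^3/48$ if $\alpha(0)\neq0$;*

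**b)** *$L^*(\delta)-L^*\sim f(0)\,\beta(0)^2\,\delta^4/144$ if $\alpha\equiv0$ and $\beta(0)\ne0$.*

Note that $\alpha\equiv0$ when both processes are centered. Combining Proposition 1 with Theorem 2 a), and letting $\kappa\to0$, we obtain the main result.

**Theorem 3.** *In cases a) and b) of Proposition 1 we have, respectively,*
$$L_n^D-L^*\sim\frac{\gamma^3f(0)\,\alpha(0)^2}{6\,\log^6n}\qquad\text{and}\qquad L_n^D-L^*\sim\frac{\gamma^4f(0)\,\beta(0)^2}{9\,\log^8n}.$$
*The same equivalents hold for $\mathbb EL(\hat g_n)-L^*$.*

In the following examples $X(0)=0$ and $p_0=1/2$. The Bayes rule is then nonconstant whenever $\mu_0\ne\mu_1$.

*Two Brownian motions*

Take $W$ against $m+W$, and put $\Delta^2=\int_0^1(m')^2$. Then $\alpha=-m''$ and $f(0)=e^{-\Delta^2/8}/(\sqrt{2\pi}\,\Delta)$. If $m''(0)\ne0$, as for $m(t)=t^2$, then
$$L_n^D-L^*\sim\frac{\gamma^3\,m''(0)^2\,e^{-\Delta^2/8}}{6\sqrt{2\pi}\,\Delta\,\log^6n}.$$
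A linear drift is exceptional. In that case $L^*(\delta)=L^*$, and Theorem 2 a) gives a polynomial rate.

*Two Ornstein-Uhlenbeck processes*

If $dX=-k_i(X-\nu_i)\,dt+dW$ with $k_i>0$, then $\alpha\equiv k_1^2\nu_1-k_0^2\nu_0$ and $\beta\equiv k_0^2-k_1^2$. Both Ornstein-Uhlenbeck models with deterministic start simulated by Baíllo *et al.* (2010) have $\nu_0=0\neq\nu_1$, so their optimal rate is $\log^{-6}n$. If $\nu_0=\nu_1=0$ and $k_0\ne k_1$, it is $\log^{-8}n$. In this last model the plug-in rule of Meng and Reiß (2026) has excess risk $O(1/n)$ up to logarithmic factors.

## 3 Rules based on the distance matrix alone

The rule $\hat g_n$ uses the values $X_i(t)$. A matrix rule has access neither to these values nor to the time axis. We recover enough of both from triples for which the triangle inequality is almost an equality.

Let $\theta=\theta_0$ and $K$ be the absolute constants of Lemma 4 in the appendix, and put $\varepsilon=n^{-\theta}$. Call the first $\lceil n^{\theta/4}\rceil$ training curves *base curves*, and the next $\lceil n^{1/4}\rceil$ *landmarks*. A *probe* is an ordered pair $\pi=(Z^-,Z^+)$ of landmarks. It *reads* a curve $z$ if
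$$\|Z^--z\|+\|z-Z^+\|\le\|Z^+-Z^-\|+\varepsilon,$$
and the reading is then $\pi(z)=\|Z^--z\|$.

To interpret a reading, call $(t,\sigma)\in[0,1]\times\{-1,1\}$ a *position* of $\pi$ if $\sigma(Z^+(t)-Z^-(t))\ge\|Z^+-Z^-\|-\varepsilon$. Every probe has at least one. If $\pi$ reads $z$, then for each position
$$0\le\pi(z)-\sigma\big(z(t)-Z^-(t)\big)\le2\varepsilon,\tag{7}$$
because $\|z-Z^+\|\ge\sigma(Z^+(t)-z(t))$. Thus a probe evaluates the curves it reads at one unknown time, up to a sign and an additive constant. It may read very few curves, so we join probes together.

Two probes $\pi,\pi'$ are *linked* if there are 40 base curves $z$, read by both, whose differences $\pi(z)-\pi'(z)$ lie in an interval of length $4\varepsilon$. Let $o(\pi,\pi')$ be one of these differences. Given $\pi$ and $x$, look for a chain $\pi=\pi_0,\dots,\pi_k$, with $k\le\lambda^2$, in which consecutive probes are linked and $\pi_k$ reads $x$. Put
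$$F_\pi(x)=\sum_{j=1}^ko(\pi_{j-1},\pi_j)+\pi_k(x),$$
or $F_\pi(x)=0$ if there is no such chain. All choices follow a fixed order of the indices.

Let $T_n=[K^4/\lambda^2,1]$ for the fixed start and $T_n=[0,1]$ for the random start.

**Proposition 2.** *Let $G$ be an $\varepsilon$-dense subset of $T_n$ with $O(1/\varepsilon)$ points. There are probes $\pi^t$ and numbers $k_t$, $t\in G$, determined by the base curves and the landmarks, such that w.h.p.*
$$\max_{t\in G}|F_{\pi^t}(X)+k_t-X(t)|\le\varepsilon^{1/4}.$$

The classifier need not know which probes these are. Let $\tilde g_n$ be the rule fitted to all the features $F_\pi$, of which there are at most $2\sqrt n$ for large $n$. It is a matrix rule and does not depend on the model. Lemma 1 and Propositions 1 and 2 give the following.

**Theorem 4.**

**a)** *If the start is random, then $\mathbb EL(\tilde g_n)-L^*=O(n^{-c})$ for some $c>0$.*

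**b)** *If the start is fixed, then $\mathbb EL(\tilde g_n)\le L^*(K^4/\log^2n)+O(n^{-c})$. Hence, in the two cases of Theorem 3, the optimal excess risk of matrix rules has exact order $\log^{-6}n$ and $\log^{-8}n$, respectively.*

We have not determined whether matrix rules attain the constants of Theorem 3, nor the best exponent in part a). The exponents in our proofs are small, and $\tilde g_n$ is not meant for practical use.

## 4 Appendix

### A.1 Curves with a prescribed peak

The Cameron-Martin space $H$ of $\mathbb W$ has norm $|h|_H^2=h(0)^2+\int_0^1(h')^2$, with $h(0)=0$ for the fixed start. Besides Gaussian concentration, we use three known facts.

* **(F1)** If $S$ is a symmetric Borel set and $h\in H$, then $\mathbb W(h+S)\ge e^{-|h|_H^2/2}\,\mathbb W(S)$ (see Bogachev, 1998).
* **(F2)** If $S,S'$ are closed, convex and symmetric, then $\mathbb W(S\cap S')\ge\mathbb W(S)\mathbb W(S')$ (Royen, 2014).
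* **(F3)** For small $\rho$, $\mathbb W\{\|Z\|\le\rho/2\}\ge e^{-5/\rho^2}$. Outside a set of $\mathbb W$-measure at most $e^{-1/\rho^2}$, every curve is within $\rho/2$ of some $h$ with $|h|_H\le7/\rho$. This follows from the small ball constant $\pi^2/8$ and the isoperimetric inequality (Dereich and Lifshits, 2005, Sec. 3.1).

Fix $\theta\in(0,1)$, and put $\varepsilon=n^{-\theta}$ and $J=\lceil\log_2\varepsilon^{-4}\rceil$. All statements below are for large $n$. Define
$$\omega_j(z,t)=\sup_{|s-t|\le2^{-j}}|z(s)-z(t)|,\qquad N_t(z)=\Big(\sum_{j=0}^J2^j\omega_j(z,t)^2\Big)^{1/2}.$$
Let $q_k$ be the $L^2$ norm of $h'$ on $\{2^{-k-1}<|s-t|\le2^{-k}\}$. Then $2^{j/2}\omega_j(h,t)\le\sum_{k\ge j}2^{-(k-j)/2}q_k$, and Young's inequality gives
$$N_t(h)\le4|h|_H.\tag{8}$$
Call $z$ *regular* if, for all $s$ and $t$,
$$|z(s)-z(t)|\le\lambda|s-t|^{1/3},\qquad N_t(z)\le A_0\sqrt{\theta\lambda}+C_0(1+\|z\|).\tag{9}$$

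**Lemma 2.** *For a suitable absolute constant $A_0$ and a constant $C_0$ depending only on the model, $X$ is regular with probability at least $1-\varepsilon$. The first condition in (9) fails with probability at most $e^{-c\lambda^2}$.*

PROOF: The second claim is the Gaussian tail of the Hölder seminorm.

For a standard Brownian motion $W$, scaling gives $\mathbb EN_t(W)\le A\sqrt J$. By (8) and Gaussian concentration, $N_t(W)>(A+8)\sqrt J$ with probability at most $e^{-2J}$. Take a union bound over the multiples of $2^{-J}$. This covers every $t$, since $N_t\le AN_{t'}$ when $|t-t'|\le2^{-J}$.

Finally, $X$ differs from a Brownian motion by a function with Lipschitz constant $C(1+\|X\|)$, to which (8) applies. $\square$

The next lemma shows that a peak of precision $\varepsilon$ costs only a power of $\varepsilon$. A related polynomial estimate, for Brownian motion above a quenched Brownian wall, is due to Mallein and Miłoś (2015).

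**Lemma 3.** *Let $0\le t\le\tau\le1$ and $\varepsilon\le\rho\le1$. Let $h,\phi\in H$, where $|h|_H\le\lambda$ and $\phi$ is maximal at $t$. Let $\Gamma$ be a nonempty set of at most 80 regular curves with $\|z-h\|_{[0,\tau]}\le\rho$ for $z\in\Gamma$. Then the event*
$$\|Z-h-\phi\|_{[0,\tau]}\le5\rho,\qquad \max_{[0,\tau]}(Z-z)\le Z(t)-z(t)+\varepsilon/2\ \text{ for all }z\in\Gamma\tag{10}$$
*has $\mathbb W$-probability at least $\exp\{-\frac12(|\phi|_H+Q)^2\}$, where*
$$Q=A\big(|h|_H+\sqrt{\theta\lambda}+\sqrt\tau/\rho\big)+C\big(1+\max_{z\in\Gamma}\|z\|\big)$$
*and $C$ depends only on the model.*

PROOF: Let $S$ be the set of $y$ with $\|y\|_{[0,\tau]}\le\rho$ and $\omega_j(y,t)\le2^{-j/2}$ for $0\le j\le J$. The first condition has probability at least $A^{-1}\rho\,e^{-A\tau/\rho^2}$, and each of the others at least $A^{-1}$. By (F2),
$$\mathbb W(S)\ge\exp\{-A(\theta\lambda+\tau/\rho^2)\}.$$

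Put $\Omega_j=2^{-j/2}+\omega_j(h,t)+\sum_{z\in\Gamma}\omega_j(z,t)$. Let $\psi$ be the nondecreasing piecewise linear function with $\psi(0)=0$ and $\psi(2^{-j-1})=\Omega_j$ for $0\le j<J$, constant on $[1/2,1]$. Then $\int(\psi')^2\le4\sum_j2^j\Omega_j^2$. Define
$$\chi(s)=\min\{\psi(|s-t|),4\rho\},\qquad g=h+\phi-\chi+\chi(0).$$
By (8) and (9), $|g|_H\le|\phi|_H+Q$. In view of (F1), after enlarging $A$ it suffices to check (10) for $Z=g+y$ with $y\in S$.

The first inequality in (10) is clear. For $s\le\tau$ and $z\in\Gamma$,
$$(Z-z)(s)-(Z-z)(t)\le\big[(h-z+y)(s)-(h-z+y)(t)\big]-\chi(s).$$
If $2^{-j-1}<|s-t|\le2^{-j}$ with $j<J$, the bracket is at most $\min(\Omega_j,4\rho)\le\chi(s)$. If $|s-t|\le2^{-J}$, it is at most $\Omega_J\le A\lambda\varepsilon^{4/3}\le\varepsilon/2$. $\square$

Call $Z$ an *upper witness* for $z$ at $t$ if $\|Z-z\|\le Z(t)-z(t)+\varepsilon/2$. Call it a *lower witness* if $\|Z-z\|\le z(t)-Z(t)+\varepsilon/2$.

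**Lemma 4.** *There are absolute constants $\theta_0\in(0,1)$ and $K\ge2$, and a constant $\xi_0\in(0,1]$ depending on the model, with the following properties. Let $\theta\le\theta_0$ and $\rho=K/\sqrt\lambda$. Call $h$ admissible if $|h|_H\le7/\rho$ and $\|h\|\le\xi_0\sqrt\lambda$.*

**a)** *With high probability $X$ is within $\rho/2$ of an admissible $h$.*

**b)** *If $h$ is admissible, then $P_X\{Z:\|Z-h\|\le\rho/2\}\ge n^{-\theta_0/8}$.*

**c)** *Let $\Gamma$ consist of at most 80 regular curves within $\rho$ of an admissible $h$, and let $t\in T_n$. A curve with law $P_X$ is an upper witness at $t$ for every $z\in\Gamma$ with probability at least $n^{-1/5}$. The same holds for lower witnesses.*

PROOF: Part a) follows from (F3) and (4), for any $K$ and $\xi_0$. By (F1), (F3) and (4), the probability in b) is at least $n^{-30/K^2}e^{-C(1+\|h\|^2)}$.

For c), apply Lemma 3 with $\tau=1$. Take $\phi\equiv12\rho$ for the random start and $\phi(s)=12\rho\min(s/t,1)$ for the fixed start. Since $t\in T_n$, in both cases $|\phi|_H\le12\sqrt\lambda/K$. On the event (10) we have $Z-z\ge-6\rho$ everywhere and $Z(t)-z(t)\ge6\rho$, so $Z$ is an upper witness. By (4), this event has $P_X$-probability at least
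$$n^{-A(\theta+K^{-2})}e^{-C(1+\|h\|^2)}.$$
Lower witnesses are handled by the symmetry of $\mathbb W$.

Choose $\theta_0$ and then $K$ so that $A(\theta_0+K^{-2})\le1/10$ and $30/K^2\le\theta_0/16$. Then take $\xi_0$ small. $\square$

### A.2 Proofs of the results in Section 2

PROOF OF THEOREM 1

**a)** Put $\delta=(1-\kappa)\delta_n$. Call $Z$ *early* for $x$ if $\|Z-x\|=\|Z-x\|_{[0,\delta]}$. It suffices to show that $P_X\{Z\text{ is early for }x\}=O(n^{-1-c})$, uniformly for $x$ in a set that contains $X$ w.h.p.

The reflection principle gives, for $r\ge0$,
$$\mathbb W\big\{\|Z\|_{[0,\delta]}\ge r/\sqrt\lambda\big\}\le2n^{-r^2/(4\gamma(1-\kappa))}.\tag{11}$$
Using (4), fix an integer $r_0$ such that $P_X\{\|Z\|_{[0,\delta]}\ge(r_0-1)/\sqrt\lambda\}=O(n^{-2})$.

Let $\xi$ be the reciprocal of a large integer, and put $\tau=1/(\xi\lambda^2)>\delta$. The constants $C$ below do not depend on $\xi$. By (4) and (5), we may assume that
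$$\|x\|_{[0,\tau]}\le\xi/\sqrt\lambda,\qquad\|x\|\le\xi\sqrt\lambda,\qquad\mathbb W\big\{\|Z-x\|\le r/\sqrt\lambda\big\}\le n^{\xi-\gamma/r^2}$$
for all $r\in\{\xi,2\xi,\dots,r_0+3\xi\}$. Early curves at distance greater than $r_0/\sqrt\lambda$ then have probability $O(n^{-2})$.

Fix $r\in\{\xi,2\xi,\dots,r_0\}$. For real $y$, let
$$E_y=\big\{\|y+Z-Z(\tau)-x\|_{[\tau,1]}\le r/\sqrt\lambda\big\}.$$
We need a bound uniform in $y$; for an almost sure version see Lv (2018). The event is empty unless $|y|\le(r+\xi)/\sqrt\lambda$. For such $y$, consider the event that $|Z(s)-ys/\tau|\le\xi/\sqrt\lambda$ on $[0,\tau]$. Under $\mathbb W$ it is independent of $E_y$, and by (F1) it has probability at least $\frac12e^{-y^2/(2\tau)}\ge\frac12n^{-C\xi}$. The two events together imply $\|Z-x\|\le(r+3\xi)/\sqrt\lambda$. Hence
$$\sup_y\mathbb W(E_y)\le2n^{C\xi-\gamma/(r+3\xi)^2}.$$

Suppose that $Z$ is early and $\sqrt\lambda\,\|Z-x\|\in[r-\xi,r]$. Then $\|Z\|_{[0,\delta]}\ge(r-2\xi)/\sqrt\lambda$, the event $E_{Z(\tau)}$ occurs, and $\|Z\|\le\xi\sqrt\lambda+1$. By the Markov property of $\mathbb W$ at $\tau$, (11) and (4), this has $P_X$-probability at most $Cn^{C\xi-\Lambda(r)}$, where
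$$\Lambda(r)=\frac{(r-2\xi)_+^2}{4\gamma(1-\kappa)}+\frac{\gamma}{(r+3\xi)^2}.$$
As $\xi\to0$, $\inf_{r>0}\Lambda(r)\to(1-\kappa)^{-1/2}>1$. Fix $\xi$ small and sum over the finitely many values of $r$.

**b)** Let $\xi$ be small and take $\theta=\xi^2\le\theta_0$. We claim that, for $x$ in a set containing $X$ w.h.p. and every $t$ in the stated interval, a curve with law $P_X$ is an upper witness for $x$ at $t$ with probability at least $n^{-1+c}$.

The claim suffices. Indeed, w.h.p. each point of an $\varepsilon^4$-dense grid of size $O(\varepsilon^{-4})$ then has a witness in the sample, so $0\le X-\hat X_n\le\varepsilon/2$ on the grid. With high probability $X$ and all the $X_i$ satisfy the first condition in (9), and then so does $\hat X_n$. Hence $X-\hat X_n\le\varepsilon$ on the whole interval.

For $t\in T_n$ the claim follows from Lemmas 2 and 4. It remains to treat the fixed start with $(1+\kappa)\delta_n\le t\le K^4/\lambda^2$. Assume $1/\xi\ge2K^4$ and put
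$$\tau=\frac1{\xi\lambda^2},\qquad R=\sqrt{2\gamma/\lambda},\qquad\rho=\xi R.$$
We may assume that $x$ is regular, $\|x\|_{[0,\tau]}\le\rho$ and $\|x\|\le\xi\sqrt\lambda$. Applying (5) to the increments after $\tau$, and using (4), we may also assume that
$$E=\big\{\|(Z-Z(\tau))-(x-x(\tau))\|_{[\tau,1]}\le R\big\}$$
satisfies $\mathbb W(E)\ge n^{-1/2-\xi}$.

Let $\phi$ be the tent function supported on $[0,\tau]$ with height $R+12\rho$ at $t$. Then, with $C$ independent of $\xi$,
$$|\phi|_H^2=(R+12\rho)^2\Big(\frac1t+\frac1{\tau-t}\Big)\le\Big(\frac1{1+\kappa}+C\xi\Big)\lambda .$$
Apply Lemma 3 with $h=0$ and $\Gamma=\{x\}$, so that $Q\le C\xi\sqrt\lambda$. The event (10) is independent of $E$ under $\mathbb W$. On their intersection,
$$Z(t)-x(t)\ge R+6\rho,\qquad Z-x\ge-6\rho\ \text{ on }[0,\tau],\qquad\|Z-x\|_{[\tau,1]}\le R+6\rho.$$
Thus $Z$ is an upper witness, and $\|Z\|\le\|x\|+1$. By (4), the intersection has $P_X$-probability at least
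$$n^{-\frac12-\frac1{2(1+\kappa)}-C\xi}.$$
For small $\xi$ this proves the claim. $\square$

PROOF OF PROPOSITION 1

*The density.* If $\beta\not\equiv0$, let $V$ be a two-dimensional space of smooth functions supported in a compact subinterval of $(0,1)$ on which $\beta$ does not vanish. If $\beta\equiv0$, let $V$ be spanned by a smooth $h$, compactly supported in $(0,1)$, with $\int\alpha h=1$. Given $Y$, write $X=X^\perp+\zeta$, where $\zeta$ is a nondegenerate Gaussian vector in $V$, independent of $X^\perp$. Let $\mathcal G=\sigma(Y,X^\perp)$.

If $\beta\equiv0$, then given $\mathcal G$ the variable $\ell(X)$ is normal, with a positive variance depending only on $Y$. Otherwise $\ell(X)=M\pm|\zeta-\zeta_0|^2$, for a fixed sign and a fixed Euclidean norm on $V$, with $M$ and $\zeta_0$ measurable with respect to $\mathcal G$. In polar coordinates, its conditional density is bounded by a constant, is continuous except at $M$, and is positive on the half-line of possible values.

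Since $\ell$ takes both signs, $0$ lies in the interior of that half-line with positive probability. In particular $M$, which is a continuous polynomial in $X$, is not identically zero. So $M\ne0$ a.s.

In both cases the conditional density $f(\cdot\mid\mathcal G)$ is uniformly bounded and a.s. continuous at $0$. Therefore $f=\mathbb Ef(\cdot\mid\mathcal G)$ is continuous and positive at $0$.

*The missing part of the log-odds.* Let $I_i=\int_0^\delta(\alpha_ix+\beta_ix^2/2)\,dt$ and $\tilde I_i=I_i-\mathbb E_{\mathbb W}(I_i\mid x(\delta))$. By (2) and the Markov property,
$$D:=\ell-\ell_\delta=\tilde I_1-\tilde I_0-\log\mathbb E_{\mathbb W}\big(e^{\tilde I_1}\mid x(\delta)\big)+\log\mathbb E_{\mathbb W}\big(e^{\tilde I_0}\mid x(\delta)\big).$$
So $D$ depends only on $x|_{[0,\delta]}$. Each logarithm lies between $0$ and $\mathbb E_{\mathbb W}(\tilde I_i^2e^{|\tilde I_i|}\mid x(\delta))$, and hence is $O(\delta^3)$ in every $L^q(\mathbb W)$, $q<\infty$.

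Let $B(t)=x(\delta t)/\sqrt\delta$. In cases a) and b), respectively,
$$D=\delta^{3/2}\Big[\alpha(0)\int_0^1\big(B(t)-tB(1)\big)dt+o(1)\Big],$$
$$D=\delta^2\Big[\frac{\beta(0)}2\Big(\int_0^1B^2(t)\,dt-\frac16-\frac{B^2(1)}3\Big)+o(1)\Big],$$
with errors in every $L^q(\mathbb W)$. The integral in the first line has variance $1/12$. The centered variable in the second has variance $1/3-2/9=1/9$. So $s_\delta^2:=\mathbb E_{\mathbb W}D^2$ is asymptotic to $\alpha(0)^2\delta^3/12$ or to $\beta(0)^2\delta^4/36$. Each moment of $D/s_\delta$ stays bounded as $\delta\to0$, under $\mathbb W$ and, by (4), under $P_X$.

*The excess error.* The rules $\mathbb I_{\{\ell>0\}}$ and $\mathbb I_{\{\ell_\delta>0\}}$ differ when $\ell$ lies between $0$ and $D$, and the loss there is $|\tanh(\ell/2)|$. For small $\delta$, $D$ is $\mathcal G$-measurable. Hence
$$L^*(\delta)-L^*=\mathbb E\int_0^D\tanh(s/2)\,f(s\mid\mathcal G)\,ds=\tfrac14\,\mathbb E\big[D^2f(0\mid\mathcal G)\big]+o(s_\delta^2).$$
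The last expectation equals $\mathbb E_{\mathbb W}(D^2\Theta)$, where $\Theta=\mathbb E\big(f(0\mid\mathcal G)\mid X\big)\,dP_X/d\mathbb W$ belongs to $L^q(\mathbb W)$ for some $q>1$. By backward martingale convergence and Blumenthal's zero-one law, $\mathbb E_{\mathbb W}(\Theta\mid x|_{[0,\delta]})\to\mathbb E_{\mathbb W}\Theta=f(0)$ in $L^q$. Hölder's inequality now gives $L^*(\delta)-L^*\sim f(0)s_\delta^2/4$. $\square$

### A.3 Proof of Proposition 2

By Lemma 2, w.h.p. $X$ and all the base curves are regular. We work on this event.

*Linked probes evaluate almost the same functional.* For $(t,\sigma)$ and $(t',\sigma')$, let $v$ be the variance of $\sigma Z(t)-\sigma'Z(t')$ under $\mathbb W$. We claim that w.h.p. the following holds for all such pairs:

(∗) if the values $\sigma z(t)-\sigma'z(t')$ of 40 base curves lie in an interval of length $8\varepsilon$, then $v\le2\varepsilon$.

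Suppose (∗) fails, and move $t,t'$ to a grid of mesh $\varepsilon^4$. By (9), the 40 values then lie in an interval of length $10\varepsilon$, while $v\ge\varepsilon$. Equivalent Gaussian measures give comparable variances to all continuous linear functionals. So each of these independent values has a density bounded by $C/\sqrt\varepsilon$. There are $O(\varepsilon^{-8})$ pairs on the grid and $O(\varepsilon^{-10})$ sets of 40 base curves. The probability of failure is therefore
$$O\big(\varepsilon^{-8}\,\varepsilon^{-10}\,\varepsilon^{39/2}\big)=O(\varepsilon^{3/2}).$$

By (7), the hypothesis of (∗) holds for any positions of two linked probes. Now $v\le2\varepsilon$ leaves two possibilities. Either $\sigma=\sigma'$ and $|t-t'|\le2\varepsilon$, or the start is fixed and $t+t'\le2\varepsilon$. In both cases, if $z$ is $X$ or a base curve,
$$|\sigma z(t)-\sigma'z(t')|\le3\lambda\varepsilon^{1/3}.\tag{12}$$

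*Every chain gives the right value.* Consider a chain $\pi_0,\dots,\pi_k$ as in the definition of $F_\pi(X)$. Choose any position $(t_j,\sigma_j)$ of $\pi_j=(Z_j^-,Z_j^+)$, and put $e_j(z)=\sigma_j(z(t_j)-Z_j^-(t_j))$. By (7) and (12),
$$\big|o(\pi_{j-1},\pi_j)-\big(e_{j-1}(X)-e_j(X)\big)\big|\le2\varepsilon+6\lambda\varepsilon^{1/3}.$$
Summing over $j\le k\le\lambda^2$, and using (7) for $\pi_k(X)$, we get
$$|F_\pi(X)-e_0(X)|\le\varepsilon^{1/4}\quad\text{whenever a chain exists.}\tag{13}$$

*Chains exist.* Let $\rho=K/\sqrt\lambda$. By Lemma 4 a), we may condition on $X=x$, where $x$ is within $\rho/2$ of an admissible $h$. Put $k=\lceil\lambda\rceil$ and $h_j=jh/k$ for $0\le j\le k$. These functions are admissible, and $\|h_j-h_{j-1}\|\le\rho/2$.

By Lemma 4 b), the expected number of base curves within $\rho/2$ of $h_j$ is at least $n^{\theta/8}$. So w.h.p. there are at least 40 for every $j$. Let $B_j$ be the first 40, and put
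$$\Gamma_0=B_0,\qquad\Gamma_j=B_{j-1}\cup B_j\quad(1\le j\le k),\qquad\Gamma_{k+1}=B_k\cup\{x\}.$$
Each $\Gamma_j$ satisfies the hypothesis of Lemma 4 c). The landmarks are independent of $X$ and of the base curves. Hence, except with probability $O(\lambda\varepsilon^{-1}\exp(-n^{1/20}))$, for every $t\in G$ and every $j$ they include an upper witness $Z^+$ and a lower witness $Z^-$ at $t$ for all of $\Gamma_j$. Take the first of each, and call the resulting probe $\pi_j^t$. For $z\in\Gamma_j$,
$$\|Z^+-Z^-\|\le\|Z^--z\|+\|z-Z^+\|\le Z^+(t)-Z^-(t)+\varepsilon .$$
Thus $\pi_j^t$ reads every curve in $\Gamma_j$ and has $(t,1)$ as a position. By (7), $\pi_j^t$ and $\pi_{j+1}^t$ are linked through $B_j$. Also $\pi_{k+1}^t$ reads $x$, and $k+1\le\lambda^2$. So a chain from $\pi_0^t$ exists.

Since $h_0=0$, the probe $\pi^t:=\pi_0^t$ does not depend on $x$; if it does not exist, define it arbitrarily. Let $k_t$ be the value at $t$ of its first landmark. Then (13) is the required bound. $\square$
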